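# ON THE BOUNDARY OF CONSISTENCY OF L2-BASED KERNEL ESTIMATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the univariate densities for which the kernel estimate is $L_1$-consistent when the bandwidth comes from least squares cross-validation or from Chiu's cross-validated cut-off. For a class of unimodal kernels that includes the normal and Epanechnikov kernels, the necessary and sufficient condition is $\int_T^{2T}|\varphi|^2\to0$, where $\varphi$ is the characteristic function. The rules of Park and Marron and of Sheather and Jones, with normal pilot kernel and interquartile scale, are consistent for all densities. For the optimal kernel of Watson and Leadbetter, we locate the boundary exactly on a scale of classes of compactly supported densities.

**KEYWORDS AND PHRASES.** Density estimation, kernel estimate, consistency, cross-validation, plug-in bandwidth, empirical characteristic function.

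**MATHEMATICS SUBJECT CLASSIFICATIONS:** Primary 62G07.

## Introduction.

Devroye (1994) showed that a bandwidth selector of Chiu (1991) is not consistent for certain densities with $\int f^2=\infty$. He attributed the failure to the $L_2$ design of the method, suggested that solve-the-equation rules share it, and left aside the selectors of Chiu (1992). This note asks whether $L_2$-based methods do break down together, at the edge of $L_2$. They do not.

Let $X_1,\ldots,X_n$ be i.i.d. with density $f$ and characteristic function $\varphi$, and put

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \varphi_n(t)=\frac1n\sum_{j=1}^ne^{itX_j},$$

where $K_h(x)=K(x/h)/h$. A bandwidth $H$ is *consistent* if $\mathbb E\int|f_{nH}-f|\to0$, and *strongly consistent* if $\int|f_{nH}-f|\to0$ almost surely. Except in the last section, $K$ is a symmetric unimodal density with finite variance $\mu$, whose Fourier transform satisfies

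$$\psi(v)=O(v^{-1-\delta})\quad\text{as } v\to\infty,\text{ for some }\delta>0.$$

This covers the normal, Epanechnikov, triangular and biweight kernels, but not the uniform kernel. We write $R=\int K^2$.

The cross-validated bandwidth $H_1$ (Rudemo, 1982; Bowman, 1984) minimizes over $h>0$

$$CV(h)=\int f_{nh}^2-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Chiu (1992) cross-validates a cut-off frequency instead: $\Lambda$ maximizes $\int_0^T(|\varphi_n|^2-2/n)\,dt$ over $T$. (We do not treat his further modification of $\Lambda$.) The stabilized bandwidth $H_2$ minimizes

$$S(h)=\frac R{nh}+\frac1\pi\int_0^\Lambda(1-\psi(ht))^2\Big(|\varphi_n(t)|^2-\frac1n\Big)dt,$$

and the plug-in bandwidth with this cut-off is

$$H_3=\Big(\frac R{n\mu^2\Theta}\Big)^{1/5},\qquad\Theta=\frac1\pi\int_0^\Lambda t^4\Big(|\varphi_n(t)|^2-\frac1n\Big)dt.$$

The closest earlier results are the following.

A. Stone (1984) proved that cross-validation is asymptotically $L_2$-optimal for bounded densities. Nolan and Pollard (1987) treated it through degenerate U-processes, an idea that we use below.

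B. Devroye (1989) proved that it is not consistent for densities with a sufficiently sharp peak. Mildenberger (2011) observed poor performance on a density to which that theorem does not apply.

C. The selectors of Chiu (1991, 1992), Park and Marron (1990) and Sheather and Jones (1991) were analyzed by their authors under smoothness conditions. Selectors designed for $L_1$ can be universally consistent (Devroye and Lugosi, 1996).

D. Watson and Leadbetter (1963) found the $L_2$-optimal kernel for each $f$ and $n$, and Cline (1990) studied its $L_2$ error. Devroye (1988) gave $L_1$ lower bounds for kernels that vary with $n$.

Our main result (Theorem 2) gives bounds for $H_1$, $H_2$ and $H_3$ that hold for every density. It shows that each of them is consistent if and only if

$$\lim_{T\to\infty}\int_T^{2T}|\varphi(t)|^2\,dt=0.\tag{1}$$

With a normal pilot kernel and interquartile scale, the two solve-the-equation rules need no condition at all (Theorem 3). The optimal kernel can fail under (1). On the classes of compactly supported densities in Theorem 4, it requires that the interval in (1) be lengthened from one octave to exponentially many.

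Below, $c$ and $C$ are positive constants that may change from line to line, and $X,X'$ are independent copies of $X_1$.

## An integral inequality for empirical characteristic functions.

The supremum of $|\varphi_n-\varphi|$ is small only on intervals of limited length, and the limit depends on the tails of $X$. The integrated square has no such restriction. Put

$$u(T)=\frac1T\int_0^\infty e^{-t/T}|\varphi(t)|^2dt=\mathbb E\frac1{1+T^2(X-X')^2}.$$

**THEOREM 1.** *There is a universal constant $C$ such that for every distribution, every $n\ge3$ and every $T_0>0$,*

$$\mathbb P\left\{\sup_{T\ge T_0}\Big|\frac nT\int_0^T|\varphi_n-\varphi|^2dt-1\Big|>C\log n\,\sqrt{u(T_0)+\frac{\log n}n}\right\}\le n^{-2}.$$

**PROOF.** Let $G_T(x)=\sin(Tx)/(Tx)$ and

$$\widetilde G_T(x,y)=G_T(x-y)-\mathbb EG_T(x-X)-\mathbb EG_T(X-y)+\mathbb EG_T(X-X').$$

Then

$$\frac nT\int_0^T|\varphi_n-\varphi|^2dt=\frac1n\sum_{i,j}\widetilde G_T(X_i,X_j).$$

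For $T\ge T_0$, we have $\mathbb EG_T(X-X')=T^{-1}\int_0^T|\varphi|^2\le3u(T_0)$. Also $|\mathbb EG_T(x-X)|\le T^{-1}\int_0^T|\varphi|\le\sqrt{3u(T_0)}$. So the diagonal terms contribute $1$, with error at most $C\sqrt{u(T_0)}$.

Put $q=2\log n$. The decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) allows us to replace $X_j$ by an independent copy $X_j'$ in the $L_q$ norm of the supremum, at the cost of a universal factor. Symmetrizing in each sample then gives

$$\Big\|\sup_{T\ge T_0}\Big|\sum_{i\ne j}\widetilde G_T(X_i,X_j)\Big|\Big\|_q\le C\Big\|\sup_{T\ge T_0}\Big|\sum_{i\ne j}\sigma_i\sigma_j'G_T(X_i-X_j')\Big|\Big\|_q,$$

where the $\sigma_i,\sigma_j'$ are independent random signs.

Condition on both samples. The function $\omega(T)=\sum_{i,j}\min(T|X_i-X_j'|,n^2)$ is nondecreasing with values in $[0,n^4]$, and

$$|G_T(X_i-X_j')-G_{T'}(X_i-X_j')|\le|\omega(T)-\omega(T')|+2n^{-2}.$$

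Hence the last supremum is within $3$ of a maximum over at most $n^6+1$ values of $T$. We have $(n^6+1)^{1/q}\le C$ and

$$G_T^2(X_i-X_j')\le2\Gamma_{ij},\qquad\Gamma_{ij}=\frac1{1+T_0^2(X_i-X_j')^2}.$$

By Khintchine's inequality, applied twice, the conditional $L_q$ norm is at most $3+Cq(\sum\Gamma_{ij})^{1/2}$.

Finally, $n^{-2}\sum\Gamma_{ij}$ is an average, over cyclic shifts, of means of $n$ independent $[0,1]$-valued variables with expectation $u(T_0)$. By Bernstein's inequality, its $L_q$ norm is at most $C(u(T_0)+q/n)$. Markov's inequality, with $e^{-q}=n^{-2}$, completes the proof. □

## The main result.

For $T>0$ and $x>5$, define

$$D(T)=\int_0^T\Big(\frac tT\Big)^4|\varphi(t)|^2dt,\qquad\tau(x)=\sup\{T>0:D(T)\ge T/x\}.$$

The ratio $D(T)/T$ tends to $1/5$ at zero and to $0$ at infinity, so $0<\tau(x)<\infty$.

**THEOREM 2.** *Let $f$ be any density, let $K$ be as in the introduction, and let $H$ be $H_1$, $H_2$ or $H_3$. There is a constant $A$, depending only on $K$, such that almost surely, for all large $n$,*

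$$\frac1{\tau(An)}\le H\le\frac1{\tau(n/A)}.\tag{2}$$

*If (1) holds, then $H$ is strongly consistent. If (1) fails, then*

$$\limsup_{n\to\infty}\mathbb E\int|f_{nH}-f|>0,$$

*and the limit superior equals $2$ when the integrals in (1) are unbounded.*

**EXAMPLES.** If $|\varphi(t)|\asymp t^{-a}$ with $0<a<5/2$, then $H\asymp n^{-1/(2a)}$ almost surely. All three selectors therefore fail on the densities of Devroye (1994), for which $a<1/2$. They also fail on the chi-square density with one degree of freedom, for which $a=1/2$.

**UNIMODAL DENSITIES.** If $f$ is unimodal about $0$, then (1) is equivalent to $|x|^{1/2}f(x)\to0$ as $x\to0$. Indeed, $|x|f(x)\le\mathbb P\{|X|\le|x|\}\le C|x|\int_0^{1/|x|}|\varphi|$, which is $o(|x|^{1/2})$ under (1). Conversely, $|\varphi(t)|\le\mathbb P\{|X|\le1/t\}+C(f(1/t)+f(-1/t))/t$. So a peak of the form $(|x|\log(1/|x|))^{-1/2}$ is harmless, although it is not square integrable.

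We need a lemma because $\psi$ may oscillate. It says that a suitable mixture of small bandwidths passes every frequency better than any single large bandwidth. Put $\beta=2\psi-\psi^2=1-(1-\psi)^2$.

**LEMMA 1.** *For $\chi=\psi$ and $\chi=\beta$, we have $\int_0^y\chi>0$ for all $y>0$. Moreover, there are constants $c,a_0>0$ and a random variable $g\in(0,1]$ with $\mathbb E(1/g)<\infty$ such that, for both choices of $\chi$, all $a\ge a_0$ and all $v\ge0$,*

$$\mathbb E\chi(gv)\ge\chi(av)+cv^4\,1_{\{v\le1\}}.$$

**PROOF.** Write $s(v)=\sin v/v$. The integral $\int_0^y(2s-s^2)$ is positive for $y\le\pi$ because the integrand is. For $y\ge\pi$, it exceeds $2\int_0^{2\pi}s-\pi/2>0$. By Khinchine's representation of unimodal laws, $\psi(v)=\mathbb Es(Zv)$ for some $Z>0$. Thus $2\psi(v)\ge\beta(v)\ge\mathbb E(2s-s^2)(Zv)$, which gives the first claim.

The integrals over $(0,\infty)$ are $\pi K(0)$ and $\pi(2K(0)-R)$, which are also positive. Furthermore, $\chi>0$ near zero, and $\int_0^\infty|\chi(v)||v^\epsilon-1|\,dv\to0$ as $\epsilon\downarrow0$. We can therefore fix $\epsilon\in(0,\delta)$ such that $\int_0^y\chi(v)v^\epsilon dv>0$ for all $y\in(0,\infty]$.

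Let $g$ have density $(1+\epsilon)y^\epsilon$ on $[0,1]$. Then

$$\mathbb E\chi(gv)=(1+\epsilon)v^{-1-\epsilon}\int_0^v\chi(y)y^\epsilon dy\ge c\min(1,v^{-1-\epsilon}).$$

We have $1-\chi(v)\asymp\min(1,v^m)$, with $m=2$ for $\psi$ and $m=4$ for $\beta$. So there is $v_0\in(0,1)$ such that, for $v\le v_0$ and large $a$,

$$1-\mathbb E\chi(gv)\le Cv^m,\qquad1-\chi(av)\ge2Cv^m.$$

For $v\ge v_0$ and large $a$, we have $\chi(av)\le C(av)^{-1-\delta}\le\frac12\mathbb E\chi(gv)$. The lemma follows. □

**PROOF OF THEOREM 2.** Here $c$ and $C$ depend only on $K$. By continuity, and because $T^4D(T)$ is nondecreasing,

$$D(\tau(x))=\frac{\tau(x)}x,\qquad D(T)\le\frac Tx\ \ (T\ge\tau(x)),\qquad\tau(\lambda x)\ge\lambda^{1/5}\tau(x)\ \ (\lambda\ge1).\tag{3}$$

By the last property, (2) follows if we prove $c/\tau(Bn)\le H\le C/\tau(n/B)$ for one large constant $B$.

*The noise.* For $Y\ge\tau(x)$,

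$$\int_0^Y|\varphi|^2\le x^{-1/5}Y+x^{4/5}D(Y)\le2x^{-1/5}Y.$$

Integration by parts gives $u(\tau(x))\le4x^{-1/5}$. By Theorem 1 and the Borel–Cantelli lemma, almost surely

$$\sup_{T\ge\tau(\sqrt n)}\Big|\frac nT\int_0^T|\varphi_n-\varphi|^2dt-1\Big|\to0.\tag{4}$$

We work on this event, with the $X_i$ distinct and $n$ large. Let $D_n$ be defined like $D$, with $\varphi_n$ in place of $\varphi$. By Minkowski's inequality,

$$\big|\sqrt{D_n(T)}-\sqrt{D(T)}\big|\le\sqrt{2T/n}\qquad(T\ge\tau(\sqrt n)).\tag{5}$$

If $\chi$ is continuous on $[0,\infty)$ and $\chi(v)=O(v^{-1-\delta})$, then

$$\frac nY\int_0^\infty\chi(t/Y)|\varphi_n-\varphi|^2dt\to\int_0^\infty\chi\qquad\text{uniformly in }Y\ge\tau(n).\tag{6}$$

To see this, note that $\tau(\sqrt n)/\tau(n)\to0$. Approximate $\chi$ by step functions on a compact interval, and apply (4) to the dyadic intervals beyond it.

*The upper bound.* Let $T=\tau(n/B)$. By (3) and (5), $D_n(T)\ge BT/(2n)$ when $B$ is large. Parseval's identity gives

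$$CV(h)=\frac{2K(0)}{(n-1)h}-\frac1\pi\int_0^\infty\Big(\beta(ht)+\frac{2\psi(ht)}{n-1}\Big)|\varphi_n(t)|^2dt.\tag{7}$$

Apply Lemma 1 with $v=t/T$, averaging over $g$ only. For every $h\ge a_0/T$,

$$\mathbb E_gCV(g/T)-CV(h)\le\frac{CT}n-cD_n(T)\le-\frac Tn,\tag{8}$$

provided that $B$ is large. As $CV$ is continuous and tends to infinity at zero, its minimum is attained, and $H_1\le a_0/T$.

The definition of $\Lambda$ gives $\int_\Lambda^T|\varphi_n|^2\le2T/n$ when $T\ge\Lambda$. In all cases, therefore,

$$\int_0^{\min(T,\Lambda)}(t/T)^4|\varphi_n|^2dt\ge D_n(T)-\frac{2T}n\ge\frac{BT}{4n}.\tag{9}$$

Up to a term that does not depend on $h$,

$$S(h)=\frac1{nh}\Big(R+\frac1\pi\int_0^{h\Lambda}\beta\Big)-\frac1\pi\int_0^\Lambda\beta(ht)|\varphi_n(t)|^2dt.$$

The first term lies between $0$ and $C/(nh)$. So (9) and the argument for (8) give $H_2\le a_0/T$.

Next, $\int_Y^\Lambda(|\varphi_n|^2-2/n)\,dt\ge0$ for all $Y\le\Lambda$. Integrating against $4Y^3dY$ and using (9), we get

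$$\pi\Theta\ge\frac12\int_0^\Lambda t^4|\varphi_n|^2dt\ge\frac{T^5}n.$$

Hence $H_3\le C/T$.

*The lower bound.* Now let $T=\tau(Bn)$. Take $h=1/Y$ with $Y\ge T$, and put $\chi(v)=\beta(v)-\beta(2v)$. Then $|\chi(v)|\le C\min(v^4,v^{-1-\delta})$ and $\pi^{-1}\int_0^\infty\chi=K(0)-R/2$. By (3),

$$\int_0^\infty|\chi(t/Y)||\varphi|^2dt\le C\sum_{j\ge0}2^{-j(1+\delta)}D(2^jY)\le\frac{CY}{Bn}.$$

Expand $|\varphi_n|^2=|\varphi+(\varphi_n-\varphi)|^2$, apply (6) to $\chi$ and $|\chi|$, and bound the cross term by the Cauchy–Schwarz inequality. This yields

$$\frac1\pi\int_0^\infty\chi(t/Y)|\varphi_n|^2dt\le\frac Yn\Big(K(0)-\frac R2+\frac C{\sqrt B}+o(1)\Big).$$

By (6) and the Riemann–Lebesgue lemma, the terms of (7) containing $\psi/(n-1)$, at $h$ and at $2h$, are $o(Y/n)$. Thus, uniformly in $h\le1/T$,

$$CV(h)-CV(2h)\ge\frac1{nh}\Big(\frac R2-\frac C{\sqrt B}-o(1)\Big)>0$$

for large $B$. Hence $H_1\ge1/T$.

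Suppose that $\Lambda\ge2T$. The definition of $\Lambda$, with (3) and (4), gives

$$\sqrt{\frac\Lambda n}\le\Big(\int_{\Lambda/2}^\Lambda|\varphi_n|^2\Big)^{1/2}\le\sqrt{\frac\Lambda n}\Big(\frac1{\sqrt2}+o(1)+\frac4{\sqrt B}\Big),$$

which is impossible if $B\ge400$. So $\Lambda\le2T$, and (5) gives $\int_0^\Lambda t^4|\varphi_n|^2\le CT^5/n$. It follows that $H_3\ge c/T$. It also follows that $S(1/T)\le CT/n$, while $S(h)\ge R/(nh)-CT/n$ for all $h$. Hence $H_2\ge c/T$, and (2) is proved.

*Consistency.* By (2) and (3), $H\to0$ almost surely. We claim that

$$\limsup_{x\to\infty}\frac{\tau(x)}x=\limsup_{T\to\infty}D(T).$$

One inequality follows from (3). For the other, note that $\tau(x)\ge T$ when $x=T/D(T)$. Moreover,

$$\frac1{16}\int_{T/2}^T|\varphi|^2\le D(T)\le\sum_{j\ge0}16^{-j}\int_{2^{-j-1}T}^{2^{-j}T}|\varphi|^2.$$

So (1) implies $nH\to\infty$ almost surely. We now use the following theorem (Devroye and Györfi, 1985, Chapter 6): if a data-based $H$ satisfies $H+1/(nH)\to0$ almost surely, or in probability, then $\int|f_{nH}-f|\to0$ in the same sense, for every $f$.

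If (1) fails, there are a constant $M$ and a deterministic subsequence along which $nH\le M$ eventually, almost surely. Unimodality and finite variance give $K(y)\le C|y|^{-3}$. Thus $K_h(y)\le CM^2n^{-2}|y|^{-3}$ for $h\le M/n$.

Let $x$ be a Lebesgue point with $f(x)>0$. The probability that no observation lies within $L/n$ of $x$ tends to $e^{-2Lf(x)}$. Given this event, the expectation of $\sup_{h\le M/n}f_{nh}(x)$ is at most $CM^2L^{-2}f(x)+o(1)$. For a large constant $L$, Markov's inequality and Fatou's lemma give

$$\liminf_{n\to\infty}\mathbb E\inf_{h\le M/n}\int|f_{nh}-f|\ge\frac14\int fe^{-2Lf}>0.$$

So $H$ is not consistent.

If the integrals in (1) are unbounded, then $nH\to0$ almost surely along a deterministic subsequence. Along it, $f_{nH}$ puts mass $1-o(1)$ on a set of measure $o(1)$, and the error tends to $2$. □

## Solve-the-equation rules.

We use a normal pilot kernel. Put

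$$\theta_m(g)=\frac1\pi\int_0^\infty t^m|\varphi_n(t)|^2e^{-g^2t^2}dt,\qquad\kappa=\frac1\pi\int_0^\infty t^4e^{-t^2}dt,$$

and let $s$ be an estimate of scale. The Park–Marron bandwidth solves

$$nh^5\Big(\theta_4(g)-\frac\kappa{ng^5}\Big)=c_1,\qquad g=c_2s^{3/13}h^{10/13}.\tag{10}$$

The Sheather–Jones bandwidth solves

$$nh^5\theta_4(g)=c_1,\qquad g=c_2\Big(\frac{\theta_4(a)}{\theta_6(b)}\Big)^{1/7}h^{5/7},\tag{11}$$

where $a=c_3sn^{-1/7}$ and $b=c_4sn^{-1/9}$. The $c_i$ are positive constants. They may absorb factors such as $n/(n-1)$.

**THEOREM 3.** *Let $f$ be any density.*

*(i) Let $s$ be the sample interquartile range. Almost surely, (10) and (11) have positive solutions for all large $n$, and every measurable choice of solutions is strongly consistent.*

*(ii) Let $s$ be the sample standard deviation. Almost surely, (10) has positive solutions for all large $n$. A measurable choice of solutions is consistent if and only if $x^{30/41}\,\mathbb P\{|X|>x\}\to0$ as $x\to\infty$. It is strongly consistent if and only if $\mathbb E|X|^{30/41}<\infty$.*

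**PEAKS AND TAILS.** No peak, however sharp, makes the Park–Marron rule non-consistent. It can fail with the standard deviation as scale, but then the cause is oversmoothing due to heavy tails.

**PROOF.** Constants may now depend on $f$. Almost surely, for large $n$, we have $s\ge c$ and $|\varphi_n|\ge1/2$ on a fixed neighborhood of zero. Hence, for $m=4,6$ and all $g>0$,

$$c\min(1,g^{-m-1})\le\theta_m(g)\le Cg^{-m-1}.\tag{12}$$

Let $F(h)$ be the left side of (10), and note that $(h/g)^5=c_2^{-5}(h/s)^{15/13}$. By (12), $F(h)\le Cn(h/s)^{15/13}$ for all $h$. If $g\ge1$, then $F(h)\ge cn(h/s)^{15/13}$. If $g\le1$, then $h/s\le C$ and $F(h)\ge cnh^5-C$. By continuity, solutions exist, and all of them satisfy

$$csn^{-13/15}\le H\le C\max(n^{-1/5},sn^{-13/15}).$$

Thus $nH\to\infty$ always, and $H\to0$ if and only if $s=o(n^{13/15})$. The interquartile range is almost surely bounded, which proves (i) for (10).

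For (ii), the condition $H\to0$ is necessary, in either mode of convergence. Indeed, $\int|f_{nH}-f|\ge|\psi(Ht)\varphi_n(t)-\varphi(t)|$ for a fixed $t>0$ with $\varphi(t)\ne0$. Also

$$\frac12\max_i(X_i-X_1)^2\le(n-1)s^2\le\sum_iX_i^2.$$

Put $p=30/41$. If $s=o(n^{13/15})$, then $\max_i|X_i|=o(n^{1/p})$. In probability, this forces $x^p\,\mathbb P\{|X|>x\}\to0$, and almost surely it forces $\mathbb E|X|^p<\infty$. Conversely, since $p/2<1$, the weak and strong laws of Marcinkiewicz and Zygmund show that these conditions give $\sum X_i^2=o(n^{2/p})$ in the respective senses. This is the required bound on $s$.

It remains to treat (11). Put $\rho=\theta_4(a)/\theta_6(b)$. For large $n$, we have $t^2e^{-b^2t^2}\le Cb^{-2}e^{-a^2t^2}$. Together with (12), this gives $cn^{-2/9}\le\rho\le Cn^{5/7}$. The equation reads

$$g^7\theta_4(g)=c_1c_2^7\rho/n,$$

and its left side lies between $c\min(g^7,g^2)$ and $Cg^2$. So solutions exist, and all satisfy $cn^{-11/18}\le g\le1$. Using $H^5=c_1/(n\theta_4(g))$ and (12), we obtain $cn^{-73/90}\le H\le Cn^{-1/5}$. □

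## The optimal kernel.

Watson and Leadbetter optimize the whole kernel. Their choice $K_n$ has Fourier transform

$$\psi_n=\frac{n|\varphi|^2}{1+(n-1)|\varphi|^2}.$$

By the Wiener–Lévy theorem, $K_n$ is integrable for every density, square integrable or not. Put $f_n^*(x)=n^{-1}\sum K_n(x-X_i)$.

**THEOREM 4.** *Let $\epsilon_k>0$ satisfy $\frac23\epsilon_k\le\epsilon_{k+1}\le\epsilon_k$ for $k\ge0$. Let $\mathcal F$ be the class of compactly supported densities with*

$$\int_{2^k}^{2^{k+1}}|\varphi|^2=O(\epsilon_k).$$

*Then $\mathbb E\int|f_n^*-f|\to0$ for every $f\in\mathcal F$ if and only if*

$$\lim_{m\to\infty}\sum_{k=m}^{2^m}\epsilon_k=0.\tag{13}$$

**EXAMPLES.** With $\epsilon_k=1/(k+2)$, we obtain a density for which cross-validation is strongly consistent while the optimal kernel is not consistent. Still, (13) allows $\sum\epsilon_k=\infty$, and $\mathcal F$ then contains densities outside $L_2$. For instance, take $\epsilon_k=\sum_j(jm_j)^{-1}(1-1/m_j)^k$, with $m_1=3$ and $m_{j+1}=2^{m_j}$.

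**A RELATED CONDITION.** A condition of the same shape as (13) governs uniform convergence of greedy trigonometric approximation (Konyagin and Temlyakov, 2003).

**LEMMA 2.** *For any density, $\mathbb E\int|f_n^*-f|\to0$ implies that $\{t:|\varphi(t)|\ge\lambda\}$ has measure $o(\lambda^{-2})$ as $\lambda\downarrow0$.*

**PROOF.** Put $\Sigma(x)=\sum_iK_n^2(x-X_i)$. The Marcinkiewicz–Zygmund inequality gives

$$\eta_n:=\frac1n\int\mathbb E\sqrt\Sigma\le C\,\mathbb E\int|f_n^*-\mathbb Ef_n^*|+n^{-1/2}\int|K_n*f|\to0.$$

Let $q(x)=\mathbb P\{\sum_{i\ge2}K_n^2(x-X_i)>n^2\}$. Then $0\le q\le1$ and $\int q\le\eta_n$. So for large $n$, we have $\int f(y)q(y+z)\,dy\le1/2$ for all $z$. By exchangeability,

$$\eta_n=\int\mathbb E\frac{K_n^2(x-X_1)}{\sqrt{\Sigma(x)}}\,dx\ge\frac12\int\frac{K_n^2}{\sqrt{K_n^2+n^2}}.$$

Thus $K_n1_{\{|K_n|>n\}}$ has $L_1$ norm $o(1)$, and $K_n1_{\{|K_n|\le n\}}$ has squared $L_2$ norm $o(n)$. Consequently $\{\psi_n\ge1/2\}$ has measure $o(n)$. This set contains $\{|\varphi|^2\ge1/n\}$. □

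**PROOF OF THEOREM 4.** *Sufficiency.* Condition (13) implies $\epsilon_k=O(1/k)$. Put $\Phi=|\varphi|+|\varphi'|$. Since $f$ has compact support, $\varphi$ and $\varphi'$ are convolutions of $\varphi$ with Schwartz functions. As $2^{-k}=O(\epsilon_k)$, both the integral and the supremum of $\Phi^2$ over $[2^k,2^{k+1}]$ are $O(\epsilon_k)$.

Fix a smooth even $v$ with $1_{[-1,1]}\le v\le1_{[-2,2]}$, and put $T=2^{n^3}$. Let $\chi$ be either $\psi_n/\sqrt n$ or $(\psi_n-v(\cdot/T))\varphi$. From $1+(n-1)|\varphi|^2\ge\max(1,n|\varphi|^2)$, we obtain

$$|\chi|+|\chi'|\le C\Phi,\qquad|\chi|\le n^{-1/2}\ \ (|t|\le T),\qquad|\chi|+|\chi'|\le Cn\Phi^2\ \ (|t|\ge2T).$$

Write $\chi=\chi_1+\chi_2$, where $\chi_1=v(\cdot/\sqrt n)\chi$. Then $\|\chi_1\|_2=O(n^{-1/4})$ and $\|\chi_1'\|_2=O(\sqrt{\log n})$. With $m=\lfloor\frac12\log_2n\rfloor$,

$$\|\chi_2\|_2^2+\|\chi_2'\|_2^2\le C\sum_{k=m}^{n^3}\epsilon_k+Cn^2\sum_{k>n^3}k^{-2}\to0.$$

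Here (13) is used twice, since $n^3\le2^{2^m}$ for large $n$. The inverse transforms $g_1,g_2$ of $\chi_1,\chi_2$ therefore satisfy

$$\|g_i\|_2\big(\|g_i\|_2+\|xg_i\|_2\big)\to0.$$

Recall Carlson's inequality, $\|g\|_1^2\le C\|g\|_2\|xg\|_2$. For the second choice of $\chi$, it shows that $K_n*f$ is within $o(1)$ in $L_1$ of the function with transform $v(\cdot/T)\varphi$. That function tends to $f$ in $L_1$. For the first choice, apply it to $(g_i^2*f)^{1/2}$:

$$\mathbb E\int|f_n^*-\mathbb Ef_n^*|\le\sum_{i=1}^2\int(g_i^2*f)^{1/2}\le C\sum_{i=1}^2\big(\|g_i\|_2(\|g_i\|_2+\|xg_i\|_2)\big)^{1/2}\to0.$$

*Necessity.* Suppose that (13) fails, so that $\sum\epsilon_k=\infty$. For large $m$, the range $[m,2^m]$ is covered by two ranges of the form $[m',2^{m'/8}]$ with $m'\ge m$. Hence there is $\sigma>0$ such that, for infinitely many $m$,

$$\sum_{k\in\mathcal K_m}\epsilon_k\ge\sigma,\qquad\mathcal K_m=\{k:m\le k\le2^{m/8},\ \epsilon_k\ge2^{-m/4}\}.\tag{14}$$

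We begin with

$$f_0=\sum_{k\ge0}(2^k\epsilon_k)^{1/2}\,1_{(2^{-k-1},\,2^{-k}]}.$$

This function is integrable, and $\int f_0^2=\infty$. For $2^l\le t\le2^{l+1}$,

$$|\widehat f_0(t)|\le\sum_k(2^k\epsilon_k)^{1/2}\min(2^{-k},2/t)\le C(2^{-l}\epsilon_l)^{1/2}.$$

Choose disjoint intervals $I_1,I_2,\ldots\subset(0,1]$ with $\int_{I_j}f_0^2=\sigma$. On $I_j$, the function $f_0$ takes finitely many values, with maximum $M_j$. Choose $m=m_j>2^{m_{j-1}}$ satisfying (14), and large enough in terms of $I_j$ for the steps below. Put $\lambda=\lambda_j=2^{-m/3}$.

Inside $I_j$, take disjoint intervals $B_1,\ldots,B_N$ with centers $x_i$, such that $f_0$ equals a constant $a_i$ on $B_i$, the length of $B_i$ is $d_i=\lambda/a_i$, and

$$\sigma/2\le\sum_ia_i^2d_i\le\sigma.$$

Then $N\le C/\lambda$ and $a_i^2d_i\le M_j\lambda\le2^{-m/4}$. By (14), we can greedily assign indices $k(i)\in\mathcal K_m$ so that

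$$\sum_{i:\,k(i)=k}a_i^2d_i\le2\epsilon_k.$$

Put $\omega_i=2^{k(i)}+iM_j/\lambda$. For large $m$, we have $NM_j/\lambda\le2^{m-1}$. So $\omega_i\in[2^{k(i)},2^{k(i)+1}]$, and the $\omega_i$ are separated by at least $M_j/\lambda\ge\max_i1/d_i$. Also $\min_i\omega_id_i$ is as large as we wish.

Fix a nonzero smooth even $w$ with $0\le w\le1_{[-1/2,1/2]}$, and define

$$p_i(x)=a_i\,w\Big(\frac{x-x_i}{d_i}\Big)\sin(\omega_i(x-x_i)),\qquad U_j=\sum_ip_i.$$

Each $p_i$ is odd about $x_i$, and $|p_i|\le f_01_{B_i}$. Therefore $f=(f_0+\sum_jU_j)/\int f_0$ is a density on $[0,1]$.

To see that $f\in\mathcal F$, let $V_k$ be the sum of the $p_i$ with $k(i)=k$. Each $k$ is used for at most one $j$. On $B_i$, the derivative of $p_i$ is bounded by $Ca_i\omega_i$ and its primitive by $Ca_i/\omega_i$. Both vanish elsewhere. Hence

$$\|t\widehat V_k\|_2\le C2^k\sqrt{\epsilon_k},\qquad\|\widehat V_k/t\|_2\le C2^{-k}\sqrt{\epsilon_k}.$$

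The $L_2$ norm of $\sum_k\widehat V_k$ on $[2^l,2^{l+1}]$ is thus at most $C\sum_k2^{-|k-l|}\sqrt{\epsilon_k}\le C\sqrt{\epsilon_l}$, as required.

Finally, $|\widehat p_i(t)|\le C\lambda\sum_\pm(1+d_i|t\pm\omega_i|)^{-2}$. With constants independent of $j$, this gives

$$\|\widehat U_j\|_\infty\le C\lambda_j,\qquad\|\widehat U_j\|_1\le C\sum_ia_i\le C/\lambda_j.$$

Also $\int U_jf=\int U_j^2/\int f_0\ge c$. By Parseval's identity, for every $\eta>0$,

$$c\le\frac1{2\pi}\int|\widehat U_j||\varphi|\le C\eta+C\lambda_j\int_{|\varphi|>\eta\lambda_j}|\varphi|.$$

If $f_n^*$ were consistent, Lemma 2 would make the last term tend to zero as $j\to\infty$. For small $\eta$, this is a contradiction. □
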